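\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Bounding the Gaussian Maximum from Below\\ by the Whole Covariance Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a centered Gaussian vector with maximum coordinate $M_n$, whose nonzero covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$. For $0<\alpha<1$ put $L=\log(1/\alpha)$ and
\[
t=\Big(\frac1n\sum_{k=1}^n(\lambda_k-\lambda_{k+1})
\big(\sqrt k\,\Phi^{-1}(\alpha^{1/k})+\sqrt{2L}\big)^2\Big)^{1/2}
-\Big(\frac{2L\lambda_1}{n}\Big)^{1/2}.
\]
If $t\ge0$, then $\Pr\{M_n\le t\}\le\alpha$, with equality for i.i.d.\ variables. In effect the term $2\lambda_n\log n$ in Hartigan's bound is replaced by $\frac2n\sum\lambda_j\log j$, and $\lambda_1$ by $\lambda_1/n$. For every spectrum of rank at most $n/(4\sqrt{\log n})$, $n\ge3$, and every $\alpha\le\frac12$, this determines the positive part of the least possible $\alpha$-quantile of $M_n$, to within an absolute constant times the root mean variance. We also give the exact lower bound in terms of the determinant (when positive) and the variance of the mean, and a bound for stationary processes with a spectral density.
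\end{abstract}

\section{Introduction}

Let $M_n$ be the largest coordinate of a centered Gaussian vector $X$ with covariance matrix $C\ne0$. Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $C$, and set
\[
\lambda_{n+1}=0,\qquad \bar\sigma^2=\tr C/n,\qquad L=\log(1/\alpha),\qquad z_k=\Phi^{-1}(\alpha^{1/k}),
\]
where $0<\alpha<1$. For independent unit Gaussians the $\alpha$-quantile of $M_n$ is $z_n\sim\sqrt{2\log n}$. We ask how far dependence can lower it.

Hartigan [4, Theorem 3.4] regresses each variable on its predecessors. If the residuals have variance at least $\sigma^2$, the predictions have variance at most $\tau^2$, and $V=2\log(n/L)-\log2\pi\ge6$, he obtains
\begin{equation}\label{hart}
\Pr\{M_n<\sigma(V-\log V)^{1/2}+\tau\Phi^{-1}(\alpha)\}\le2\alpha .
\end{equation}
Here $(V-\log V)^{1/2}$ is a lower estimate of $z_n$. His eigenvalue bound is (\ref{hart}) with $\sigma^2=\lambda_n$ and $\tau^2=\lambda_1$.

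For unit variances the Brascamp--Lieb inequality [1], in the Gaussian form of Chen, Dafnis and Paouris [3, Theorem 1], gives
\begin{equation}\label{bl}
\Pr\{M_n\le t\}\le\Phi(t)^{n/\lambda_1}.
\end{equation}
Klein, Landau and Shucker [5] had proved inequalities of this kind for stationary processes. Paatur [9] studies the minimum of $\E M_n$ over correlation matrices whose nonzero eigenvalues are all equal, the case in which (\ref{bl}) can be exact.

Other results use different information. Lopes and Yao [7] find the sharp order of the lower tail when all correlations are at most a fixed $\rho<1$. Paouris and Valettas [10] bound deviations below the median in terms of $\Var M_n$. Talagrand's theorem [14] determines $\E M_n$ from the full matrix $C$, but only up to a constant factor. Mulgund [8] finds the stochastically largest maximum of unit Gaussians.

Our main result, Theorem 3.3, is a lower bound that uses every eigenvalue and has no unspecified constants. At nonnegative thresholds it improves the eigenvalue form of (\ref{hart}) for $\alpha\le0.4$, and it improves (\ref{bl}) strictly unless the nonzero eigenvalues are all equal. Its leading term is
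\[
\Big(\frac2n\sum_j\lambda_j\log j\Big)^{1/2}.
\]
Theorem 3.5 shows that for $\alpha\le\frac12$, $n\ge3$, and each spectrum of rank at most $n/(4\sqrt{\log n})$, the positive part of the bound cannot be raised by more than $O(\bar\sigma)$. The bound is also sharp to first order for many spectra of full rank, though we do not claim this for all. For example, let $\lambda_j$ be proportional to $1/j$, with trace $n$. The eigenvalue form of (\ref{hart}) then gives a negative bound for the median, and (\ref{bl}) gives about $\sqrt{2\log\log n}$. We find that the least median over all covariance matrices with this spectrum is $(1+o(1))\sqrt{\log n}$.

Theorem 2.2 treats residual variances, and Section 4 treats stationary processes.

\section{General bounds}

Let $P(u)$ be the orthogonal projection onto the span of the eigenvectors of $C$ with eigenvalues exceeding $u$. Let $N(u)$ be its rank and $p_i(u)$ its $i$th diagonal entry. Each $p_i$ is a nonincreasing step function, and
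\[
C=\int_0^{\lambda_1}P(u)\,du,\qquad \sum_ip_i(u)=N(u).
\]
The first theorem reduces our problem to one dimension. It adapts the heat flow and stochastic proofs of the Brascamp--Lieb inequality [2, 3, 6], by letting the projection change with time. Subscripts $u,\ell,x$ denote partial derivatives.

\begin{thm}
Suppose that all the $X_i$ have positive variance. For each $i$, let $T=T^i(u,\ell)$ be continuous on $(0,\lambda_1]\times(0,\infty)$. Suppose that $T_\ell<0$, that $T(u,\cdot)$ has range $\mathbb R$, and that $T(u,\ell)\to0$ as $u\to0$ for each $\ell$. Where $u$ is not an eigenvalue, suppose that $T$ is smooth and
\begin{equation}\label{pde}
2T_u\le p_i(u)\frac{T_{\ell\ell}}{T_\ell^2}+\frac1{T_\ell}.
\end{equation}
Then, for all positive $\ell_1,\dots,\ell_n$,
\[
\Pr\{X_i\le T^i(\lambda_1,\ell_i)\text{ for all }i\}\le\exp\Big(-\sum_i\ell_i\Big).
\]
\end{thm}

\begin{proof}
Let $g=g^i(u,\cdot)$ be the inverse of $T^i(u,\cdot)$. It is positive and jointly continuous, and it is smooth where $u$ is not an eigenvalue. There
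\[
g_x=1/T_\ell,\qquad g_{xx}=-T_{\ell\ell}/T_\ell^3,\qquad g_u=-T_u/T_\ell,
\]
so (\ref{pde}) says that $2g_u\le p_ig_{xx}-g_x^2$. Put $H(u,x)=\exp(-\sum_ig^i(u,x_i))$. Since $P(u)$ is a projection,
\begin{equation}\label{super}
\frac1H\sum_{i,j}P_{ij}\frac{\partial^2H}{\partial x_i\partial x_j}
=\sum_{i,j}P_{ij}g^i_xg^j_x-\sum_ip_ig^i_{xx}
\le\sum_i\big((g^i_x)^2-p_ig^i_{xx}\big)\le\frac{2H_u}{H}.
\end{equation}

Take orthonormal eigenvectors $e_j$ and independent standard Brownian motions $W_j$, and let $Y(u)=\sum_jW_j((\lambda_j-u)_+)e_j$. As $u$ decreases from $\lambda_1$ to $0$, $Y(u)$ is a continuous martingale starting at $0$, with covariance rate $P(u)$. Its final value $Y(0)$ is distributed as $X$.

Fix $x\in\mathbb R^n$. By It\^o's formula and (\ref{super}), $H(u,x-Y(u))$ is a local supermartingale as $u$ decreases through any closed interval free of eigenvalues. It is bounded by $1$, so it is a supermartingale there. The function $\E H(u,x-Y(u))$ is continuous, and is therefore nondecreasing in $u$ on all of $(0,\lambda_1]$.

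If $Y_i(0)<x_i$, then for each $\ell>0$ we have $T^i(u,\ell)<x_i-Y_i(u)$ for small $u$. Hence $g^i(u,x_i-Y_i(u))\to0$ as $u\to0$. Fatou's lemma now gives
\[
\Pr\{X_i<x_i\text{ for all }i\}\le H(\lambda_1,x).
\]
Take $x_i=T^i(\lambda_1,\ell_i)$, and note that $X_i$ has no atoms.
\end{proof}

The second theorem is a counterpart of the residual form of (\ref{hart}), and is not used later. The proof is Steiner's classical symmetrization of a simplex along its edges, applied to a Gaussian vector.

\begin{thm}
Let $n\ge2$ and $\det C>0$. Let $v$ be the variance of $\bar X=\sum X_i/n$, and define $s>0$ by $nv\,s^{2(n-1)}=\det C$. Let $Z_0,\dots,Z_n$ be independent unit Gaussians, and let $\bar Z$ be the mean of $Z_1,\dots,Z_n$. Then, for every real $t$,
\[
\Pr\{M_n\le t\}\le\Pr\Big\{\sqrt v\,Z_0+s\max_{1\le i\le n}(Z_i-\bar Z)\le t\Big\}.
\]
For each value of $v$ and of $\det C$, equality holds when $X$ is exchangeable.
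\end{thm}

\begin{proof}
Consider the covariance matrices with the given determinant, the given $v$, and trace at most $\tr C$. They form a compact set, on which $\Pr\{M_n\le t\}$ is continuous. Among the maximizers of this probability choose one of least trace. We may assume it is $C$.

Let $e$ be the unit vector with entries $\pm1/\sqrt2$ of opposite signs in two places $i\ne j$. Write $X=Y+\xi e$ with $Y$ orthogonal to $e$, and replace $\xi$ by $\xi-\E(\xi\mid Y)$. This is a shear. It preserves the determinant and $\bar X$, and lowers the trace by $\Var\E(\xi\mid Y)$. Since $Y_i=Y_j$, the event $M_n\le t$, given $Y$, is either empty or confines $\xi$ to an interval symmetric about $0$. Centering a Gaussian variable cannot lower the probability of such an interval.

By the choice of $C$, it follows that $\E(\xi\mid Y)=0$, so $e$ is an eigenvector. The vectors $e$ with $i=1$ span the complement of the constants, and no two of them are orthogonal. They therefore share one eigenvalue. The constant vector has eigenvalue $nv$, so the shared eigenvalue is $s^2$. This is the covariance matrix of $\sqrt v\,Z_0+s(Z_i-\bar Z)$.
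\end{proof}

The determinant is the product of the residual variances $\sigma_i^2$. Also $\sqrt v\le\tau+(\sum\sigma_i^2)^{1/2}/n$, because the residuals are independent. Thus Theorem 2.2 uses the geometric mean of the residual variances where (\ref{hart}) uses their minimum, and it uses the variance of the mean where (\ref{hart}) uses $\tau^2$.

\section{Gaussian bounds}

To construct solutions of (\ref{pde}) we need some inequalities for $\Phi$. Define the following functions of a real variable $z$:
\begin{gather*}
\psi=-\log\Phi,\qquad m=\phi/\Phi,\qquad h=z+m,\qquad q=mh,\qquad r=\sqrt{2\psi},\\
\eta=z+r,\qquad \delta=r/m-1,\qquad c=\eta h,\qquad \gamma=(c-\eta r/2)_+ .
\end{gather*}
Direct calculation gives
\begin{equation}\label{der}
\psi'=-m,\quad m'=-q,\quad h'=1-q,\quad \eta'=\frac{\delta}{1+\delta},\quad \eta=h+r\eta'.
\end{equation}
Sampford [12] proved that $\phi/(1-\Phi)$ is convex, with derivative strictly between $0$ and $1$. In our notation, $q$ is decreasing and $0<q<1$.

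\begin{thm}
The functions $h,\eta,\delta,c$ are positive and increasing, and
\begin{equation}\label{etalow}
\eta\ge\big(2\log_+(1/\psi)\big)^{1/2}-\tfrac32 .
\end{equation}
If $z\ge z_0$, and the subscript $0$ denotes evaluation at $z_0$, then
\begin{equation}\label{key}
c(1+\delta)^2\ge c_0(1+\delta_0)^2+(c_0+\gamma_0/\delta_0)(\delta^2-\delta_0^2).
\end{equation}
\end{thm}

\begin{proof}
Since $0<q<1$, $h$ is positive and increasing. By (\ref{der}) and the monotonicity of $q$ and $h$,
\[
m^2=\int_z^\infty2mq\le qr^2,\qquad m=\int_z^\infty mh\ge hr^2/2 .
\]
Consequently
\begin{equation}\label{basic}
1+\delta\ge q^{-1/2}>1,\qquad 0\le\big(\log(1+\delta)\big)'=h-m/r^2\le h/2 .
\end{equation}
So $\delta$ and $\eta'$ are positive and increasing, and $\eta>h$. This proves the first assertion.

For $z\ge0$ we have $m(-z)\le z+h(0)<z+1$, so $\psi(z)\ge1-\Phi(z)\ge\phi(z)/(1+z)$. Hence $2\log(1/\psi)\le z^2+2z+\log2\pi\le(\eta+\frac32)^2$. For $z<0$ we have $\psi>\log2$, and the right side of (\ref{etalow}) is negative. This proves (\ref{etalow}).

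We prove (\ref{key}) in three steps. The first is
\begin{equation}\label{J}
J:=q(1+h^2/3)^2\le1 .
\end{equation}
Put $\beta=1/(1+h^2/3)\in(0,1)$, so that $h^2=3(1-\beta)/\beta$. From $q'/q=-h+(1-q)/h$ we get
\[
h(\log J)'=(1-q)(5-4\beta)-h^2 .
\]
Wherever $J\ge1$ we have $q\ge\beta^2$, and the right side is at most
\[
\frac{1-\beta}{\beta}\big(\beta(1+\beta)(5-4\beta)-3\big).
\]
This is negative, since $\beta(1+\beta)(5-4\beta)\le6\beta-4\beta^3\le2\sqrt2$. So if $J>1$ at some point, $J$ is at least as large everywhere to the left of that point. But $q<1$, and $h<1/m<1/|z|$ for $z<0$, so $\limsup_{z\to-\infty}J\le1$. This proves (\ref{J}).

The second step is
\begin{equation}\label{gam}
\gamma\le4\delta(\eta'+h').
\end{equation}
Put $a=\sqrt q$, $\theta=\eta'$ and $x=r/h$. By (\ref{basic}) and (\ref{J}), $1+\delta\ge1/a\ge1+h^2/3$. Hence
\[
\delta\ge\frac{h^2}3,\qquad \theta\ge1-a,\qquad x=\frac{(1+\delta)a^2}{h^2}\ge\frac{a^2}{3(1-a)}.
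\]
Now
\[
c-\eta r/2=h^2(1+\theta x)(1-x/2)\le h^2(1-x/2+\theta/2),
\]
while the right side of (\ref{gam}) is at least $\frac43h^2(\theta+1-a^2)>0$. So it is enough that
\[
\tfrac56\theta+\tfrac43(1-a^2)+\tfrac12x\ge1 .
\]
For $a\le\frac12$ the middle term suffices. For $a\ge\frac12$ the middle term is at least $2(1-a)$, and the sum is at least
\[
(1-a)+\frac{11}6(1-a)+\frac{a^2}{6(1-a)}\ge1-a+\frac{\sqrt{11}}3a\ge1 .
\]

For the last step, put $\epsilon=\delta-\delta_0\ge0$. Then (\ref{key}) reads
\[
(c-c_0)(1+\delta)^2+2c_0\epsilon\ge2\gamma_0\epsilon+\gamma_0\epsilon^2/\delta_0 .
\]
As $\gamma_0\le c_0$, we need only $c-c_0\ge(\gamma_0/\delta_0)\,\epsilon^2/(1+\delta)^2$. Let $y=\log\frac{1+\delta}{1+\delta_0}$. The derivative of $(1-e^{-y})^2$ in $y$ is at most $\frac12$, so (\ref{basic}) gives
\[
\frac{\epsilon^2}{(1+\delta)^2}=(1-e^{-y})^2\le\frac y2\le\frac14\int_{z_0}^zh .
\]
On the other hand $c'=\eta'h+\eta h'\ge h(\eta'+h')$, and $\eta'+h'$ is increasing. By (\ref{gam}) at $z_0$, $c-c_0\ge\frac{\gamma_0}{4\delta_0}\int_{z_0}^zh$, as required.
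\end{proof}

For $p,\ell>0$, let $z$ solve $\psi(z)=\ell/p$, and define
\[
f(p,\ell)=\sqrt p\,z+\sqrt{2\ell}=\sqrt p\,\eta(z),\qquad f(0,\ell)=0,\qquad F=f^2 .
\]
Write $\rho=\sqrt{2\ell}$. Since $\rho=\sqrt p\,r$ and $\partial z/\partial\ell=-1/(pm)$,
\begin{equation}\label{fder}
f_\ell=-\frac\delta\rho,\qquad ff_{\ell\ell}=\frac{c(1+\delta)^2}{\rho^2}-\frac f{\rho^3}.
\end{equation}
These formulas also hold at $p=0$, if we set $\delta=c=0$ there.

By Theorem 3.1, $f$ is increasing in $p$. For $p>0$ it is positive, decreasing and convex in $\ell$, because $\delta/\rho$ is positive and decreases as $\ell$ grows. So $F(1,\cdot)$ is strictly convex, and $F(p,\ell)=pF(1,\ell/p)$ is strictly convex in $p$. Jensen's inequality over the indices with $p_i>0$, followed by monotonicity in $\ell$, gives
\begin{equation}\label{sub}
\sum_iF(p_i,\ell_i)\ge F\Big(\sum_ip_i,\sum_i\ell_i\Big).
\end{equation}

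\begin{thm}
Let $p(u)\ge0$ be a nonincreasing step function, positive near $u=0$. Put
\begin{equation}\label{T}
T(u,\ell)=\Big(\int_0^uF(p(v),\ell)\,dv\Big)^{1/2}-\sqrt{2\ell u}.
\end{equation}
Then $T_\ell<0$, and away from the jumps of $p$,
\[
2T_u\le p(u)\,T_{\ell\ell}/T_\ell^2+1/T_\ell .
\]
\end{thm}

\begin{proof}
Fix $u$ and $\ell$. Regard $f,\delta,c$ as functions of $v$ through $p(v)$, and let $\av\cdot$ denote the average over $0<v<u$. Put
\[
s=\av{f^2}^{1/2},\qquad d=\av{f\delta}/s .
\]
By the Cauchy--Schwarz inequality, $\av f\le s$ and $d^2\le\av{\delta^2}$. Since $T=\sqrt u\,(s-\rho)$, (\ref{fder}) gives $T_\ell=-\sqrt u\,(1+d)/\rho<0$ and
\[
\frac{sT_{\ell\ell}}{\sqrt u}
=\frac{\av{c(1+\delta)^2}}{\rho^2}+\frac{\av{\delta^2}-d^2}{\rho^2}+\frac{s-\av f}{\rho^3}
\ge\frac{\av{c(1+\delta)^2}}{\rho^2}.
\]
With $p_0=p(u)$ we also have $2\sqrt u\,T_u=F(p_0,\ell)/s-\rho$. It is therefore enough to prove
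\begin{equation}\label{goal}
F(p_0,\ell)\le p_0\frac{\av{c(1+\delta)^2}}{(1+d)^2}+\frac{\rho sd}{1+d}.
\end{equation}

This is trivial if $p_0=0$. Otherwise define $z_0$ by $\psi(z_0)=\ell/p_0$. Then $\rho=\sqrt{p_0}\,r_0$, and by (\ref{der})
\begin{equation}\label{split}
F(p_0,\ell)=p_0\eta_0^2=p_0c_0+p_0\eta_0r_0\frac{\delta_0}{1+\delta_0}.
\end{equation}
For $v<u$ we have $p(v)\ge p_0$. Hence $z\ge z_0$, $c\ge c_0$, $\delta\ge\delta_0$ and $f\ge\sqrt{p_0}\,\eta_0$.

Suppose $d\le\delta_0$. Since $sd=\av{f\delta}\ge\sqrt{p_0}\,\eta_0\delta_0$, each term on the right of (\ref{goal}) is at least the corresponding term of (\ref{split}).

Suppose $d>\delta_0$. Average (\ref{key}), and use $\av{\delta^2}\ge d^2$ and $d^2-\delta_0^2\ge2\delta_0(d-\delta_0)$. This gives
\begin{align*}
\av{c(1+\delta)^2}&\ge c_0(1+d)^2-2(c_0-\gamma_0)(d-\delta_0)\\
&\ge c_0(1+d)^2-\eta_0r_0(d-\delta_0).
\end{align*}
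Since $s\ge\sqrt{p_0}\,\eta_0$, we also have
\[
\frac{\rho sd}{1+d}\ge p_0\eta_0r_0\frac d{1+d}
\ge p_0\eta_0r_0\Big(\frac{\delta_0}{1+\delta_0}+\frac{d-\delta_0}{(1+d)^2}\Big).
\]
When these two bounds are substituted in (\ref{goal}), the terms in $d-\delta_0$ cancel, leaving (\ref{split}).
\end{proof}

\begin{thm}
Let $X$ be any centered Gaussian vector with $C\ne0$. For $0<\alpha<1$ define
\[
t(\alpha)=\Big(\frac1n\sum_{k=1}^n(\lambda_k-\lambda_{k+1})\big(\sqrt k\,z_k+\sqrt{2L}\big)^2\Big)^{1/2}
-\Big(\frac{2L\lambda_1}n\Big)^{1/2}.
\]
If $t(\alpha)\ge0$, then
\[
\Pr\{M_n>t(\alpha)\}\ge1-\alpha .
\]
Equality holds when $k$ divides $n$ and $X$ consists of $k$ i.i.d.\ variables, each repeated $n/k$ times.
\end{thm}

\begin{proof}
Since $\psi(z_k)=L/k$,
\begin{equation}\label{tint}
\sqrt n\,t(\alpha)=\Big(\int_0^{\lambda_1}F(N(u),L)\,du\Big)^{1/2}-\sqrt{2L\lambda_1}.
\end{equation}
The right side is strictly decreasing in $L$.

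Put $t=t(\alpha)$. Discard any variables of variance zero; this leaves $N(u)$ unchanged for $u>0$. For each remaining $i$, define $T^i$ by (\ref{T}) with $p=p_i$, which is positive near $0$ because $\int p_i=\Var X_i$. Then $T^i\to\infty$ as $\ell\to0$, $T^i\to-\infty$ as $\ell\to\infty$, and $T^i\to0$ as $u\to0$. With Theorem 3.2, this shows that the hypotheses of Theorem 2.1 hold. Choose $\ell_i$ so that $T^i(\lambda_1,\ell_i)=t$, and put $L^*=\sum\ell_i$. Then $\Pr\{M_n\le t\}\le e^{-L^*}$.

By Minkowski's inequality, the assumption $t\ge0$, and (\ref{sub}),
\begin{align*}
\sqrt n\,t+\sqrt{2L^*\lambda_1}
&\ge\Big(\sum_i\big(t+\sqrt{2\ell_i\lambda_1}\big)^2\Big)^{1/2}\\
&=\Big(\int_0^{\lambda_1}\sum_iF(p_i(u),\ell_i)\,du\Big)^{1/2}
\ge\Big(\int_0^{\lambda_1}F(N(u),L^*)\,du\Big)^{1/2}.
\end{align*}
Comparison with (\ref{tint}) gives $L^*\ge L$, which proves the inequality.

For the repeated variables, the nonzero eigenvalues are $k$ copies of $n\bar\sigma^2/k$. So $t(\alpha)=\bar\sigma z_k$, which is the exact quantile.
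\end{proof}

Keeping only the term $k=n$ gives
\[
t(\alpha)\ge\sqrt{\lambda_n}\,z_n-\big(\sqrt{\lambda_1}-\sqrt{\lambda_n}\big)\sqrt{2L/n}.
\]
Hartigan's condition $V\ge6$ implies $\sqrt{2L/n}<0.2$, which is less than $|\Phi^{-1}(\alpha)|$ for $\alpha\le0.4$. For such $\alpha$, whenever the threshold in the eigenvalue form of (\ref{hart}) is nonnegative, this one term gives a higher threshold with half the error probability.

Applying Jensen's inequality to (\ref{tint}), with $\int N(u)\,du=\tr C$, gives instead
\[
t(\alpha)\ge\bar\sigma\,\Phi^{-1}\big(\alpha^{\lambda_1/\tr C}\big),
\]
strictly unless the nonzero eigenvalues are equal. This contains (\ref{bl}) for $t\ge0$.

The condition $t(\alpha)\ge0$ cannot be dropped. Take two independent blocks of identical variables, of unequal sizes $n_1+n_2=n$ and variances $1/n_1$, $1/n_2$. Then $\Pr\{M_n\le t(\alpha)\}=\prod_j\Phi(z_2\sqrt{2n_j/n})$. This exceeds $\alpha$ when $z_2<0$, because $\psi(-\sqrt x)$ has the strictly decreasing derivative $\frac12+h(-\sqrt x)/(2\sqrt x)$.

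For a simpler form of the bound, put
\[
b_j=\big(2\log_+(j/L)\big)^{1/2},\qquad
B=\Big(\frac1n\sum_{j=1}^n\lambda_jb_j^2\Big)^{1/2},\qquad
D=\Big(\frac{2L\lambda_1}n\Big)^{1/2}.
\]
The $\alpha$-quantile of $M_n$ means $\inf\{t:\Pr\{M_n\le t\}\ge\alpha\}$.

\begin{thm}
We have $t(\alpha)\ge B-D-\frac32\bar\sigma$. When this last quantity is positive, it is a lower bound for the $\alpha$-quantile of $M_n$.
\end{thm}

\begin{proof}
The weights $\pi_k=k(\lambda_k-\lambda_{k+1})/n$ sum to $\bar\sigma^2$. By (\ref{etalow}), $b_k\le\eta(z_k)+\frac32$. Since $\sum_{j\le k}b_j^2\le kb_k^2$, summation by parts and Minkowski's inequality give
\[
B\le\Big(\sum\pi_kb_k^2\Big)^{1/2}\le\Big(\sum\pi_k\eta(z_k)^2\Big)^{1/2}+\tfrac32\bar\sigma=t(\alpha)+D+\tfrac32\bar\sigma .
\]
If $0\le t<t(\alpha)$, then $t\le t(\alpha')$ for some $\alpha'<\alpha$, by continuity. So $\Pr\{M_n\le t\}<\alpha$ by Theorem 3.3.
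\end{proof}

\begin{thm}
Let $\alpha\le\frac12$ and $n\ge3$. Let $Q$ be the infimum of the $\alpha$-quantile of $M_n$ over all covariance matrices with eigenvalues $\lambda_1,\dots,\lambda_n$. For each integer $1\le k<n/2$, with $\kappa=(1-2k/n)^{-1/2}$,
\begin{equation}\label{upper}
Q\le(B-D)_++6\bar\sigma+(\kappa-1)(B+4\bar\sigma)+\sqrt{\lambda_{k+1}}\,(b_n+4).
\end{equation}
In particular, if the rank is at most $n/(4\sqrt{\log n})$, then
\begin{equation}\label{two}
(B-D)_+-\tfrac32\bar\sigma\le Q_+\le(B-D)_++9\bar\sigma .
\end{equation}
\end{thm}

\begin{proof}
The construction is modelled on the familiar bounded sequence of independent Gaussians with variances $1/\log j$. Put
\[
\epsilon=e^{-1-B/\bar\sigma},\qquad y_j=\big(b_j^2+2\log(1/\epsilon)\big)^{1/2}+2,\qquad
S=\Big(\frac1n\sum_j\lambda_jy_j^2\Big)^{1/2}.
\]
Minkowski's inequality gives $S\le(B^2+2B\bar\sigma+2\bar\sigma^2)^{1/2}+2\bar\sigma\le B+4\bar\sigma$. Since $B\le\bar\sigma b_n$, we also have $y_n\le b_n+4$.

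Next, $y_j^2\ge(b_j+2)^2+2\log(1/\epsilon)$. Comparing the sum with an integral,
\[
\sum_je^{-y_j^2/2}\le\epsilon Le^{-2}\Big(1+\int_0^\infty be^{-2b}\,db\Big)\le\frac{\epsilon L}4 .
\]
For a unit Gaussian $Z$ and $y\ge2$, $\Pr\{|Z|\le y\}\ge1-e^{-y^2/2}\ge\exp(-2e^{-y^2/2})$. Thus
\begin{equation}\label{prod}
\prod_{j=1}^n\Pr\{|Z|\le y_j\}\ge\alpha^{\epsilon/2}.
\end{equation}

For $2\le j\le k$, let $n_j$ be the least even integer exceeding $\lambda_jy_j^2/(\kappa S)^2$. The $n_j$ sum to at most $n/\kappa^2+2k=n$, so we can choose disjoint blocks of coordinates of these sizes. Let $e_j$ equal $n_j^{-1/2}$ on half of block $j$, $-n_j^{-1/2}$ on the other half, and $0$ elsewhere. Let every entry of $e_1$ be $n^{-1/2}$, and complete $e_1,\dots,e_k$ to an orthonormal basis. With $Z_j$ independent unit Gaussians, set $X=\sum_j\sqrt{\lambda_j}Z_je_j$, and let $R$ be the part of this sum with $j>k$.

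Put $z^*=\Phi^{-1}(\alpha^{1-\epsilon})$. The three events
\[
\{Z_1\le z^*\},\qquad \{|Z_j|\le y_j,\ 2\le j\le k\},\qquad \{\max_i|R_i|\le\sqrt{\lambda_{k+1}}\,y_n\}
\]
are independent. By (\ref{prod}), the second has probability at least $\alpha^{\epsilon/2}$. So has the third, because $\Var R_i\le\lambda_{k+1}$ and \v Sid\'ak's inequality [13] states that $\Pr\{\max|R_i|\le x\}\ge\prod\Pr\{|R_i|\le x\}$ for centered Gaussian vectors. All three events therefore occur with probability at least $\alpha$, and so
\[
Q\le z^*\sqrt{\lambda_1/n}+\kappa S+\sqrt{\lambda_{k+1}}\,y_n .
\]

We have $z^*=\eta(z^*)-\sqrt{2(1-\epsilon)L}$. Since $\alpha^{1-\epsilon}\le2^{-1/2}$,
\[
\eta(z^*)\le\Phi^{-1}(2^{-1/2})+\sqrt{\log2}<\tfrac32 .
\]
As $\lambda_1/n\le\bar\sigma^2$, it follows that $z^*\sqrt{\lambda_1/n}\le\frac32\bar\sigma-(1-\epsilon)D$. Finally $B-(1-\epsilon)D\le(B-D)_++\epsilon B$, and $\epsilon B\le e^{-2}\bar\sigma$. Collecting terms proves (\ref{upper}).

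For the upper bound in (\ref{two}), take $k$ to be the rank. Then $\lambda_{k+1}=0$ and $\kappa-1\le2k/n\le1/(2\sqrt{\log n})$, while $B+4\bar\sigma\le\bar\sigma(b_n+4)\le6\bar\sigma\sqrt{\log n}$. The lower bound follows from Theorem 3.4.
\end{proof}

In the example of the introduction, $\lambda_j=n/(j\sum_{i\le n}1/i)$ and $\alpha=\frac12$. Here $\bar\sigma=1$, $D\to0$ and $B^2\sim\log n$. With $k=\lfloor n/\sqrt{\log n}\rfloor$ we have $\kappa\to1$ and $\lambda_{k+1}\to0$. Theorem 3.4 and (\ref{upper}) then give $Q\sim\sqrt{\log n}$.

\section{Application to stationary Gaussian processes}

Let $X_j$ be a centered stationary Gaussian sequence with unit variance and spectral density $w$, so that $\E X_0X_j=\int_0^1e^{2\pi ijx}w(x)\,dx$. Let $A(u)$ be the Lebesgue measure of $\{x\in[0,1]:w(x)>u\}$. Then $\int_0^\infty A(u)\,du=1$.

\begin{thm}
Define
\[
t_n=\Big(\int_0^\infty F(A(u),L/n)\,du\Big)^{1/2}-\Big(2L\int_0^\infty\min(A(u),1/n)\,du\Big)^{1/2}.
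\]
If $t_n\ge0$, then $\Pr\{M_n>t_n\}\ge1-\alpha$.
\end{thm}

\begin{proof}
Let $e_j$ be orthonormal eigenvectors of the covariance matrix of $X_1,\dots,X_n$. Put $K(x)=\sum_{j\le k}|\sum_le_j(l)e^{2\pi ilx}|^2$. Then $\int K=k$, and $K\le n$ by Bessel's inequality. Hence
\begin{equation}\label{maj}
\int_0^\infty\min(N(u),k)\,du=\sum_{j\le k}\lambda_j=\int_0^1wK\le\int_0^\infty\min(nA(u),k)\,du .
\end{equation}
The inequality between the outer terms extends to real $k\in[0,n]$, since the left side is linear between integers and the right side is concave. At $k=n$ both sides equal $n$.

The function $G=F(\cdot,L)$ is convex and increasing, and tends to $0$ at $0$. So for $0\le x\le n$,
\[
G(x)=G'(n)x-\int_0^n\min(x,k)\,G''(k)\,dk .
\]
With (\ref{maj}), this gives
\[
\int_0^\infty G(N(u))\,du\ge\int_0^\infty G(nA(u))\,du=n\int_0^\infty F(A(u),L/n)\,du .
\]
The case $k=1$ of (\ref{maj}) gives $\lambda_1/n\le\int_0^\infty\min(A(u),1/n)\,du$. By (\ref{tint}), $t(\alpha)\ge t_n$, and Theorem 3.3 applies.
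\end{proof}

For fixed $\alpha$, (\ref{etalow}) and Fatou's lemma give $\liminf t_n/\sqrt{2\log n}\ge1$. With the union bound, $M_n/\sqrt{2\log n}\to1$ in probability. This limit is due to Pickands [11], and Hartigan derives it from (\ref{hart}) for purely non-deterministic processes by subsampling. Theorem 4.1 adds an explicit threshold at finite $n$ that depends only on the distribution of the values of $w$. The density may be unbounded. It may also vanish on an interval, in which case the innovation variance is zero.

\begin{thebibliography}{14}
\bibitem{1} Brascamp, H. J. and Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. \textit{Adv. Math.} \textbf{20} 151--173.
\bibitem{2} Carlen, E. A., Lieb, E. H. and Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \textit{J. Geom. Anal.} \textbf{14} 487--520.
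\bibitem{3} Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \textit{Adv. Math.} \textbf{280} 643--689.
\bibitem{4} Hartigan, J. A. (2014). Bounding the maximum of dependent random variables. \textit{Electron. J. Stat.} \textbf{8} 3126--3140. arXiv:1312.1207.
\bibitem{5} Klein, A., Landau, L. J. and Shucker, D. S. (1982). Decoupling inequalities for stationary Gaussian processes. \textit{Ann. Probab.} \textbf{10} 702--708.
\bibitem{6} Lehec, J. (2014). Short probabilistic proof of the Brascamp--Lieb and Barthe theorems. \textit{Canad. Math. Bull.} \textbf{57} 585--597.
\bibitem{7} Lopes, M. E. and Yao, J. (2022). A sharp lower-tail bound for Gaussian maxima with application to bootstrap methods in high dimensions. \textit{Electron. J. Stat.} \textbf{16} 58--83.
\bibitem{8} Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
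\bibitem{9} Paatur, C. (2026). Linear stability and divisibility gaps for Gaussian maxima. arXiv:2610.14086.
\bibitem{10} Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \textit{Ann. Probab.} \textbf{46} 1441--1454.
\bibitem{11} Pickands, J. (1967). Maxima of stationary Gaussian processes. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{7} 190--223.
\bibitem{12} Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \textit{Ann. Math. Statist.} \textbf{24} 130--132.
\bibitem{13} \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \textit{J. Amer. Statist. Assoc.} \textbf{62} 626--633.
\bibitem{14} Talagrand, M. (1987). Regularity of Gaussian processes. \textit{Acta Math.} \textbf{159} 99--149.
\end{thebibliography}
\end{document}
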